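\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\fp}{\mathfrak p}
\newcommand{\ii}{\mathrm i}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title[Polynomials in inhomogeneous elliptic matrices]{Brown measure and eigenvalues of polynomials in inhomogeneous elliptic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

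\begin{document}

\begin{abstract}
We study polynomials in independent elliptic matrices whose means, variances and correlations vary from entry to entry. The variances are $O(1/W)$, where $W\to\infty$ arbitrarily slowly with the dimension. We impose density and fourth moment bounds, and real matrices may not appear transposed. Suppose the matrices are supported on blocks of size of order $W$, in a symmetric pattern of bounded degree containing the diagonal, with non-degenerate noise on these blocks. Then the empirical spectral distribution is almost surely asymptotic to the Brown measure of the same polynomial in matrices with free entries. Asymptotic freeness is not needed. For dense matrices we recover the Brown measure of the $*$-limit, when that limit exists, but for block band matrices the answer can be different. We also treat centred matrices on an arbitrary graph with loops and degrees polynomial in $W$. If the variances are symmetric, and the row sums of variances and covariances are nearly constant, the limit is the Brown measure of the polynomial in free elliptic elements.
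\end{abstract}

\maketitle

\section{Introduction}

In an \emph{elliptic matrix} the entries in positions $(i,j)$ and $(j,i)$ are correlated, and distinct pairs are independent. Adhikari and Bose \cite{AB} proved that independent elliptic matrices converge in $*$-distribution to free elliptic elements. They also obtained $*$-convergence for generalised elliptic matrices, in which the correlation depends on the position. Finally they computed the Brown measure of a product of free elliptic elements, and found that it equals the limiting spectral distribution (LSD) of the matrix product, known from \cite{ORSV}; see also \cite{GNT}.

Convergence in $*$-distribution does not determine the eigenvalues of non-normal matrices, so this agreement calls for an explanation. For polynomials in Wigner matrices, agreement was conjectured in \cite{BSS}. Cook, Guionnet and Husson \cite{CGH} proved it for quadratic polynomials in Ginibre matrices, and Han \cite{Han1} for arbitrary degree. Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ} treated all polynomials in GUE matrices. Han \cite{Han2} then covered Wigner and i.i.d.\ matrices with bounded densities, adjoints included. These results concern dense homogeneous matrices, and they rely on least singular value estimates.

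More general profiles are understood for a single matrix. The circular law holds for periodic band matrices of diverging bandwidth \cite{Han3}. Han and Song \cite{HS} proved circular and elliptic laws for doubly stochastic profiles, symmetric in the elliptic case, whose largest entry tends to zero arbitrarily slowly. These statements require regularity of the entry laws.

Here we treat polynomials of any degree in inhomogeneous elliptic matrices, under density and fourth moment bounds. We first consider matrices supported on a symmetric bounded degree pattern of blocks of size of order $W$. On these blocks the variances are comparable to $1/W$, and the means, variances and correlations may vary from entry to entry. As soon as $W\to\infty$, the empirical spectral distribution (ESD) is asymptotic to the Brown measure of an explicit matrix with free entries. The expected logarithmic potentials agree up to $O(W^{-1/60})$, uniformly in the dimension (Theorem \ref{thm:block}).

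For dense matrices we deduce that $*$-convergence implies convergence of the ESD to the Brown measure of the limit, whether or not the limit variables are free (Theorem \ref{thm:dense}). This applies to the generalised elliptic matrices of \cite{AB} when their entries have bounded joint densities. For block band matrices the implication is false (Remark \ref{rem:skin}), while Theorem \ref{thm:block} still gives the correct answer.

Next we drop the block structure and consider centred matrices with symmetric variances on an arbitrary graph with loops, of degrees polynomial in $W$. If the row sums of the variances and covariances are nearly constant, the LSD is the Brown measure of the polynomial in free elliptic elements (Theorem \ref{thm:graph}). No expansion or connectivity is required. For products, the law found in \cite{AB,ORSV} holds without the condition on covariances (Theorem \ref{thm:product}).

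We do not cover discrete entries, real symmetric matrices or transposes of real matrices. In particular our results do not contain all of \cite{Han2} or \cite{ORSV}. Deterministic matrices enter as means, and not as separate variables.

The proofs use no least singular value estimate. A regularised determinant is a weighted sum of squared minors. We choose the weights by a variational problem, and use an inequality of Gurvits to find a large minor whose deleted rows and columns are few and lie close together. We then recover this minor from the full determinant by changing the entries along short paths.

Several ingredients come from earlier work. Matrices with free entries are used as models in \cite{Sh,BBvH}. The reduction to irreducible pencils is taken from \cite{Han1}, and logarithmic derivatives of determinants are used in \cite{Han2}. Our variational problem is related to operator scaling \cite{Gu1} and to the determinant formulas of \cite{MaS,Ka}.

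Section \ref{sec:pre} collects known facts and Section \ref{sec:main} contains the statements. Theorems \ref{thm:block} and \ref{thm:dense} are proved in Sections \ref{sec:block} and \ref{sec:dense}, and the other two in Section \ref{sec:graph}.

\section{Preliminaries}\label{sec:pre}

Let $\cA$ be a von Neumann algebra with a faithful normal tracial state $\vp$. An \emph{elliptic element} with parameter $\rho\in\C$, $|\rho|\le1$, is a complex linear combination $e$ of two free semi-circular elements with $\vp(ee^*)=1$ and $\vp(e^2)=\rho$. It is \emph{circular} if $\rho=0$.

For $T\in M_N(\cA)$ put $\|T\|_2^2=(\Tr\otimes\vp)(T^*T)$ and
\[
\Det T=\exp\big((\Tr\otimes\vp)\log|T|\big),\qquad U_T(z)=\frac1N\log\Det(T-z).
\]
This Fuglede--Kadison determinant is multiplicative, and it factors over the diagonal blocks of a block triangular matrix. The \emph{Brown measure} $\mu_T$ is the probability measure with $U_T(z)=\int\log|z-w|\,d\mu_T(w)$. See \cite{Br}. For a scalar matrix, $\Det T=|\det T|$ and $\mu_T$ is the ESD. We write $H(T)=\left(\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right)$, and $E_{ij}$ for the matrix units.

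\begin{fact}\label{ft:rank}
If the support projection of $B$ has $\Tr\otimes\vp$ at most $r$, then
\[
\big|\log\Det(1+(T+B)(T+B)^*)-\log\Det(1+TT^*)\big|\le 2r\log\big(1+\|B\|_2/\sqrt r\big).
\]
\end{fact}

Indeed, $\Det(1+TT^*)=\Det(H(T)-\ii)$ and $\|(H(T)-\ii)^{-1}\|\le1$. Multiplicativity and $\Det(1+S)\le\Det(1+|S|)$ bound the difference by $2\log\Det(1+|B|)$. Now apply Jensen's inequality.

\begin{fact}[Dyson equation; \cite{HRS}, \cite{MS}]\label{ft:dyson}
Let $A,A_1,\dots,A_p$ be Hermitian matrices, let $s_1,\dots,s_p$ be free standard semi-circular elements, and put $\cS[T]=\sum_kA_kTA_k$. For a matrix $Z$ with $\Im Z>0$, the matrix $M(Z)=(\mathrm{id}\otimes\vp)(A+\sum_kA_k\otimes s_k-Z)^{-1}$ is the unique solution with positive imaginary part of
\[
M^{-1}=A-Z-\cS[M].
\]
\end{fact}

As in \cite{HT}, this gives stability. If $\Im N>0$, $\|N\|\le\eta^{-1}$ and $N^{-1}=A-\ii\eta-\cS[N]-B$, then
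\begin{equation}\label{eq:stable}
\|N-M(\ii\eta)\|\le4\|B\|\eta^{-2}.
\end{equation}
For $\|B\|>\eta/2$ this is trivial. Otherwise $N=M(\ii\eta+B)$ and the resolvent identity applies.

\begin{fact}[Capacity bound; \cite{Gu2}, \cite{BLP}]\label{ft:cap}
Let $g(y)=\det(\sum_jy_jT_j)$, where the $T_j$ are positive semi-definite, and suppose $g$ has degree at most $d_j$ in $y_j$. The coefficient $g_a$ of any monomial $y^a$ satisfies
\[
g_a\prod_j(d_j+1)\ge\inf_{y>0}\frac{g(y)}{y^a}.
\]
\end{fact}

We recall the argument for this weak form. The polynomial $g$ has non-negative coefficients and is real stable or zero. These properties survive when we extract the coefficient of a power of one variable, or give a variable a positive value \cite{Wa}. By induction it suffices to treat one variable. Then $g$ has real roots, so its coefficients are log-concave without internal zeros. If $g_a>0$, some $y>0$ makes $g_ay^a$ the largest term. If $g_a=0$, the infimum is zero.

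Call a family $b_1,\dots,b_q\in M_m(\C)$ \emph{irreducible} if it is not identically zero and has no non-trivial common invariant subspace. By Burnside's theorem, the words of length at most $m^2$ in such a family, including the empty word, span $M_m(\C)$.

\begin{fact}[Linearisation; \cite{Han1,Han2}]\label{ft:lin}
Let $\fp$ be a non-commutative polynomial in $q$ variables and let $z\ne\fp(0)$. There are finitely many irreducible families $(b^{(j)}_u)_{u\le q}$ such that, for all $n$ and all $Z_1,\dots,Z_q\in M_n(\cA)$,
\[
\Det(\fp(Z)-z)=|\fp(0)-z|^n\prod_j\Det\Big(1+\sum_ub_u^{(j)}\otimes Z_u\Big).
\]
\end{fact}

To see this, turn $\diag(\fp-z,1,\dots,1)$ into an affine matrix by unitriangular row and column operations. Divide by its constant term and put the coefficients in block triangular form.

\section{Main results}\label{sec:main}

Fix $d$ and $K$, and let $2\le W\le n$. We are given an undirected graph on $[n]=\{1,\dots,n\}$ with a loop at every vertex and with degrees at most $W^K$. Adjacency is written $i\sim j$. The graph and $W$ may depend on $n$.

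\begin{assumption}\label{as:basic}
The $n\times n$ matrices $X=(X_1,\dots,X_d)$ have $X_r(i,j)=0$ unless $i\sim j$. The variables $X_r(i,i)$ and the pairs $(X_r(i,j),X_r(j,i))$, for $i<j$, $i\sim j$ and $r\le d$, are independent.
\begin{enumerate}
\item[\bf(i)] Each $X_r$ has a fixed type: \emph{real}, \emph{Hermitian} or \emph{complex}. Its pairs lie respectively in $\R^2$, $\{(w,\bar w):w\in\C\}$ or $\C^2$, and its diagonal entries in $\R$, $\R$ or $\C$. They have densities on these spaces bounded by $W^K$.
\item[\bf(ii)] We have $|\E X_r(i,j)|\le W^K$ and $\E|X_r(i,j)-\E X_r(i,j)|^4\le s_{ij}^2$, where $0\le s_{ij}=s_{ji}\le K/W$ and $\sum_js_{ij}\le K$.
\end{enumerate}
\end{assumption}

A $*$-polynomial $\fp$ in $d$ variables is \emph{admissible} if it does not involve the adjoint of a variable of real type. Write
\[
v^r_{ij}=\E|X_r(i,j)-\E X_r(i,j)|^2,\quad
\rho^r_{ij}=\E[X_r(i,j)X_r(j,i)]-\E X_r(i,j)\,\E X_r(j,i).
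\]
The \emph{free model} of $X$ is the tuple $\cX_r=\E X_r+(y^r_{ij})\in M_n(\cA)$, where
\[
\vp(y^r_{ij}(y^r_{ij})^*)=v^r_{ij},\qquad\vp(y^r_{ij}y^r_{ji})=\rho^r_{ij}.
\]
Here $y^r_{ii}$ is a multiple of an elliptic element. For $i<j$, the elements $y^r_{ij}$ and $(y^r_{ji})^*$ are linear combinations of the same two free circular elements. The sets $\{y^r_{ij},y^r_{ji}\}$, for $i\le j$ and $r\le d$, are $*$-free.

\begin{assumption}\label{as:block}
The set $[n]$ is partitioned into \emph{cells} of sizes between $W$ and $KW$. The relation $i\sim j$ depends only on the cells of $i$ and $j$, and each cell is adjacent to at most $K$ cells. For $i\sim j$ we have $v^r_{ij}\ge1/(KW)$. If $X_r$ is complex, then also
\[
\Var\big(aX_r(i,j)+b\overline{X_r(j,i)}\big)\ge\frac{|a|^2+|b|^2}{KW}\qquad(i\sim j,\ a,b\in\C).
\]
\end{assumption}

This includes dense matrices, and block band matrices in any fixed dimension with open or periodic boundary. The variances need not be symmetric or have constant row sums.

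\begin{theorem}\label{thm:block}
Suppose Assumptions \ref{as:basic} and \ref{as:block} hold, $\fp$ is admissible and $z\ne\fp(0)$. There are $C,c>0$, depending only on $d,K,\fp,z$, such that for $W\ge C$ and $0<t\le1$,
\begin{equation}\label{eq:main}
\Prob\Big(\big|U_{\fp(X)}(z)-U_{\fp(\cX)}(z)\big|>CW^{-1/60}+t\Big)\le2\exp\Big(-\frac{cnt^2}{\log^2W}\Big).
\end{equation}
If $W\to\infty$ as $n\to\infty$, then almost surely
\[
\int f\,d\mu_{\fp(X)}-\int f\,d\mu_{\fp(\cX)}\longrightarrow0
\]
for every continuous $f$ with compact support.
\end{theorem}

With a single cell, the free model can be replaced by the $*$-limit. As in \cite{AB}, $*$-convergence refers to the state $\frac1n\E\Tr$.

\begin{theorem}\label{thm:dense}
Suppose Assumptions \ref{as:basic} and \ref{as:block} hold with one cell and $W=n$, and $X$ converges in $*$-distribution to $x\in\cA^d$. Then for every admissible $\fp$, the ESD of $\fp(X)$ converges weakly to $\mu_{\fp(x)}$ almost surely.
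\end{theorem}

\begin{remark}\label{rem:skin}
This fails with many cells, by the mechanism of Hatano and Nelson \cite{HN}. Let $X_1$ be block tridiagonal with $W\times W$ blocks, where $W\to\infty$ and $n/W\to\infty$. Let its entries be independent centred real Gaussians, with variances $5/W$, $1/W$ and $1/(5W)$ in the upper, diagonal and lower blocks. Outside the two end cells, all row and column sums of the variances equal $6.2$. So the $*$-limit is $\sqrt{6.2}$ times a circular element, and its Brown measure has second absolute moment $3.1$. But a diagonal similarity makes all three variances $1/W$. Schur's inequality then gives $\E\int|w|^2d\mu_{X_1}(w)\le3$.
\end{remark}

We now turn to graphs without block structure.

\begin{assumption}\label{as:graph}
The matrices are centred, and the following hold for all $r$ and $i$.
\begin{enumerate}
\item[\bf(i)] $v^r_{ij}=v^r_{ji}$ for all $j$, and $|\sum_jv^r_{ij}-1|\le KW^{-1/4}$.
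\item[\bf(ii)] $|\sum_j\rho^r_{ij}-\rho_r|\le KW^{-1/4}$. Here $\rho_r$ is a constant, with $\rho_r\in[-1,1]$, $\rho_r=1$ or $|\rho_r|<1$ according as $X_r$ is real, Hermitian or complex.
\end{enumerate}
\end{assumption}

For example, one may restrict an elliptic matrix with bounded densities and fourth moments to any $W$-regular graph with loops, and divide it by $\sqrt W$. Periodic bands, hypercubes and expanders are all allowed.

\begin{theorem}\label{thm:graph}
Suppose Assumptions \ref{as:basic} and \ref{as:graph} hold and $\fp$ is admissible. Let $e=(e_1,\dots,e_d)$ be free elliptic elements with parameters $\rho_1,\dots,\rho_d$. For $z\ne\fp(0)$, the bound \eqref{eq:main} holds with $\fp(e)$ in place of $\fp(\cX)$, the constants now depending also on the $\rho_r$. If $W\to\infty$, the ESD of $\fp(X)$ converges weakly to $\mu_{\fp(e)}$ almost surely.
\end{theorem}

\begin{theorem}\label{thm:product}
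Suppose $d\ge2$, Assumptions \ref{as:basic} and \ref{as:graph}{\bf(i)} hold, and $W\to\infty$. Then the ESD of $X_1\cdots X_d$ converges weakly, almost surely, to the rotationally invariant probability measure with
\[
\mu(\{z:|z|\le t\})=t^{2/d},\qquad0\le t\le1.
\]
\end{theorem}

The condition $W\to\infty$ cannot be dropped. A block diagonal matrix with i.i.d.\ Gaussian blocks of fixed size has an LSD with unbounded support.

\section{Proof of Theorem \ref{thm:block}}\label{sec:block}

Assumption \ref{as:basic} is in force throughout. Assumption \ref{as:block} is used only where stated. Let $Z_1,\dots,Z_q$ list the matrices $X_r$ and the adjoints of those of complex type. In view of Fact \ref{ft:lin}, we fix an irreducible family $b_1,\dots,b_q\in M_m(\C)$ and study
\[
L=1+\sum_ub_u\otimes Z_u .
\]
We regard $L$ as an $n\times n$ matrix of $m\times m$ blocks $L_{ij}$. For $V\subset[n]$, let $L_V$ be its restriction to $V\times V$. The corresponding objects for the free model are $\cL$ and $\cL_V$. Constants $C,c$ depend only on $d$, $K$ and the $b_u$, and $W$ is taken large. Put
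\[
\ell=m^2,\qquad\delta=W^{-1/25},\qquad\sigma=2+\frac1n\sum_r\E\|X_r\|_2^2\le W^C.
\]

A \emph{scaling} is a pair of block diagonal matrices $P=\diag(P_i)$, $Q=\diag(Q_i)$ with positive definite $m\times m$ blocks. We use the same letters for their restrictions to $V$. Define
\[
\tilde b_{u,ij}=P_i^{-1/2}b_uQ_j^{-1/2},\quad
\Lambda=\max\Big(2,\max_{u,\,i\sim j}\|\tilde b_{u,ij}\|\Big),\quad
h_i=\log\det(1+P_iQ_i)\ge0.
\]
With $\tilde L=P^{-1/2}L_VQ^{-1/2}$, let
\[
D_V(P,Q)=\det(PQ)\det(1+\tilde L\tilde L^*)=\det Q\,\det(P+L_VQ^{-1}L_V^*),
\]
and
\[
F_V=\E\log D_V,\qquad\alpha_i=\E[(1+\tilde L\tilde L^*)^{-1}]_{ii},\qquad\beta_i=\E[(1+\tilde L^*\tilde L)^{-1}]_{ii}.
\]
Define $\Phi_V$, $\alpha_i^{\rm f}$, $\beta_i^{\rm f}$ in the same way from $\cL_V$, using $\Det$ and $\mathrm{id}\otimes\vp$. Both $D_V$ and $\Phi_V$ are increasing in $P$ and in $Q$. Hence
\begin{equation}\label{eq:trivial}
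F_{[n]}\ge2\E\log|\det L|,\qquad\Phi_{[n]}\ge2\log\Det\cL.
\end{equation}
Write $L_V$ in eigenbases of the $P_i$ for rows and of the $Q_i$ for columns, and let $p_a,q_a$ be the eigenvalues. The Cauchy--Binet formula gives
\begin{equation}\label{eq:CB}
D_V(P,Q)=\sum_{|S|=|T|}\prod_{a\in S}p_a\prod_{a\in T}q_a\,\big|\det(L_V)_{S^c,T^c}\big|^2 .
\end{equation}
Apply Fact \ref{ft:rank} to the part of $L-1$ in the rows and columns of a set $\Gamma$, and then to all of $L_V-1$. With Jensen's inequality this gives
\begin{align}
\Big|F_{[n]}-F_{[n]\setminus\Gamma}-\sum_{i\in\Gamma}h_i\Big|&\le C|\Gamma|\log(W\Lambda),\label{eq:remove}\\
\Big|F_V-\sum_{i\in V}h_i\Big|+\Big|\Phi_V-\sum_{i\in V}h_i\Big|&\le Cn\log(\sigma\Lambda).\label{eq:coercive}
\end{align}

We need four lemmas, whose proofs follow that of the theorem. For the first, write $H(\tilde L)=A+Y$, where $A$ is the mean, and arrange this matrix in $2m\times2m$ blocks indexed by $V$. Put
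\[
R=(A+Y-\ii\eta)^{-1},\quad\cS_{ij}[T]=\E[Y_{ij}TY_{ji}],\quad\cS[T]=\diag\Big(\sum_{j\in V}\cS_{ij}[T_{jj}]\Big)_{i\in V}.
\]
The free counterpart of $A+Y$ has the form in Fact \ref{ft:dyson}, with this map $\cS$. Let $M=M(\ii\eta)$. At $\eta=1$ we have $\Im\E R_{ii}=\diag(\alpha_i,\beta_i)$ and $\Im M_{ii}=\diag(\alpha^{\rm f}_i,\beta^{\rm f}_i)$.

\begin{lemma}\label{lem:res}
Suppose $\Lambda\le W^{1/2}$.
\begin{enumerate}
\item[(a)] For $\eta\ge1$ we have $\|\E R-M\|\le CW^{-1/2}\Lambda^6\eta^{-3}$. Moreover $|F_V-\Phi_V|\le CnW^{-1/2}\Lambda^6$.
\item[(b)] For $\eta=1$, all row and column sums of the array $\|\E[Y_{ij}R_{ji}]+\cS_{ij}[M_{jj}]M_{ii}\|$ are at most $CW^{-1/2}\Lambda^8$.
\end{enumerate}
\end{lemma}

The second lemma supplies the scalings. Cells are denoted by $\gamma,\gamma'$.

\begin{lemma}\label{lem:scale}
{\rm(a)} For every scaling and all $i\sim j$,
\[
\log(\|P_i\|\|Q_i\|)\le C(h_i+\log\Lambda),\qquad\log(\|P_i^{-1}\|\|Q_j^{-1}\|)\le C(h_i+h_j+\log\Lambda).
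\]
{\rm(b)} Suppose Assumption \ref{as:block} holds, $V=[n]$ and $0<\tau\le1$. There is a scaling, constant on cells, with
\begin{equation}\label{eq:good}
\Lambda\le C\tau^{-1/3},\qquad\sum_{i=1}^nh_i\le Cn\log(\sigma/\tau),
\end{equation}
and
\[
\sum_i\Tr\alpha_i^{\rm f}\le Cn\tau^{1/3},\qquad\Phi_{[n]}\le2\log\Det\cL+Cn\tau^{1/3}.
\]
This part uses only the means and covariances of the free model. It is valid for all $W\ge1$, including $n=W=1$.

\noindent{\rm(c)} Suppose Assumption \ref{as:block} holds, $V$ contains at least half of each cell, and $\tau=W^{-1/8}$. There are a scaling, constant on cells and satisfying \eqref{eq:good}, and numbers $0\le\theta_{\gamma\gamma'}\le C\tau^{1/3}$, such that for every cell $\gamma$,
\[
\sum_{i\in\gamma\cap V}\Tr\alpha_i=W\sum_{\gamma'\sim\gamma}\theta_{\gamma\gamma'},\qquad
\sum_{i\in\gamma\cap V}\Tr\beta_i=W\sum_{\gamma'\sim\gamma}\theta_{\gamma'\gamma}.
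\]
\end{lemma}

Let $\xi$ be the vector of all real coordinates of the variables in Assumption \ref{as:basic}. A coordinate is \emph{at} $i$ if its edge or loop contains $i$. Every minor of $L$ is a polynomial in $\xi$ of degree at most $2m$ in the coordinates at any one vertex.

\begin{lemma}\label{lem:poly}
Let $f\not\equiv0$ be a polynomial in $\xi$ with values in a finite-dimensional Hilbert space, of degree at most $D$ in the coordinates at each vertex. The following hold with constants depending only on $d,K,D$.
\begin{enumerate}
\item[(a)] For $|s|\le c/\log W$ we have $\E e^{s(\log|f|-\E\log|f|)}\le e^{Cns^2\log^2W}$.
\item[(b)] For $\Gamma\subset[n]$, let $|f|_\Gamma$ be the supremum of $|f|$ when the coordinates at vertices of $\Gamma$ are replaced by complex numbers of modulus at most one. Then $\E\log|f|\ge\E\log|f|_\Gamma-C|\Gamma|\log W$.
\end{enumerate}
\end{lemma}

The last lemma reverses the first inequality in \eqref{eq:trivial}. A \emph{reservoir} of order $k\ge1$ is a set $\Gamma\subset[n]$ with $|\Gamma|\le2^{\ell+2}\delta n$, together with the following data.
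\begin{itemize}
\item A partition of $V=[n]\setminus\Gamma$ into \emph{clusters} $\omega$, with $k\le4\delta|\omega|$.
\item For each cluster, $k$ paths $g_0\sim g_1\sim\dots\sim g_\ell$ in $\Gamma$, with $g_0$ adjacent to every vertex of the cluster. All vertices of all these paths are distinct.
\end{itemize}

\begin{lemma}\label{lem:key}
Take a reservoir of order $k$ and a scaling which is constant on clusters, with $\Lambda\le W$ and $\sum_ih_i\le C_0n\log W$. Suppose there are numbers $f_{ij}\ge0$, for $i\sim j$ in $V$, such that $\sum_j(f_{ij}+f_{ji})\le\delta$ for all $i$, and
\begin{equation}\label{eq:balance}
\sum_{i\in\omega}\Big(\Tr\alpha_i+\sum_jf_{ij}\Big)=\sum_{i\in\omega}\Big(\Tr\beta_i+\sum_jf_{ji}\Big)\le k
\end{equation}
for every cluster $\omega$. Then, with $C$ depending also on $C_0$,
\[
2\E\log|\det L|\ge F_V-Cn\sqrt\delta\log^2W.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:block}]
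We claim that
\begin{equation}\label{eq:mean}
\big|\E\log|\det L|-\log\Det\cL\big|\le CnW^{-1/60}.
\end{equation}
Put $\tau=W^{-1/8}$, so that $\tau^{1/3}=W^{-1/24}=o(\delta)$. A scaling satisfying \eqref{eq:good} has $W^{-1/2}\Lambda^6\le CW^{-1/4}$. With the scaling of Lemma \ref{lem:scale}(b), inequality \eqref{eq:trivial} and Lemma \ref{lem:res}(a) give
\[
2\E\log|\det L|\le F_{[n]}\le\Phi_{[n]}+CnW^{-1/4}\le2\log\Det\cL+CnW^{-1/24}.
\]

For the other direction let $k=\lceil\delta W\rceil$, and put $(\ell+1)k$ vertices of each cell in $\Gamma$. Cells are complete subgraphs, so this gives a reservoir whose clusters are the sets $\gamma\cap V$. Take the scaling of Lemma \ref{lem:scale}(c), and set
\[
f_{ij}=\frac{W\theta_{\gamma'\gamma}}{|\gamma\cap V|\,|\gamma'\cap V|}\qquad(i\in\gamma\cap V,\ j\in\gamma'\cap V,\ \gamma\sim\gamma').
\]
Both sums in \eqref{eq:balance} equal $W\sum_{\gamma'\sim\gamma}(\theta_{\gamma\gamma'}+\theta_{\gamma'\gamma})\le CW\tau^{1/3}\le k$. Also $\sum_j(f_{ij}+f_{ji})\le C\tau^{1/3}\le\delta$. Since $h_i$ is non-negative and constant on cells, $\sum_{i\in\Gamma}h_i\le C\delta n\log W$. Using in turn \eqref{eq:trivial}, Lemma \ref{lem:res}(a), \eqref{eq:remove} and Lemma \ref{lem:key}, we get
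\begin{align*}
2\log\Det\cL&\le F_{[n]}+CnW^{-1/4}\le F_V+C\delta n\log W\\
&\le2\E\log|\det L|+Cn\sqrt\delta\log^2W.
\end{align*}
This proves \eqref{eq:mean}. Fact \ref{ft:lin} and Lemma \ref{lem:poly}(a), applied to the product of the determinants of the pencils, now give \eqref{eq:main}.

Let $W\to\infty$ and $u_n=U_{\fp(X)}-U_{\fp(\cX)}$. Since $W\le n$, the Borel--Cantelli lemma and Fubini's theorem show that almost surely $u_n\to0$ almost everywhere. On any disc, the functions $z\mapsto\log|z-w|-\log^+|w|$ are bounded in $L^2$ uniformly in $w$. So $u_n-\kappa_n$ is bounded in $L^2$ for suitable numbers $\kappa_n$, and Fatou's lemma shows that $\kappa_n$ is bounded. Hence $u_n\to0$ in $L^1_{\rm loc}$. Taking Laplacians gives the last assertion for smooth $f$. The general case follows by uniform approximation.
\end{proof}

We now prove the four lemmas.

\begin{proof}[Proof of Lemma \ref{lem:res}]
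Divide $A$, $Y$ and $\eta$ by $\Lambda$. Then $\E\|Y_{ij}\|^4\le Cs_{ij}^2$ and $\eta\ge W^{-1/2}$. We use repeatedly that $\sum_j(\|R_{ij}\|^2+\|R_{ji}\|^2)\le C\eta^{-2}$. For an edge or loop $e$, let $Y_e$ be the Hermitian matrix formed by the blocks of $Y$ on $e$.

Let $e=\{k,l\}$, and let $R'$ be the resolvent after $Y_e$ is replaced by an independent copy $Y'_e$. With $B=Y'_e-Y_e$ we have $R'-R=-RBR+RBR'BR$. On the event $\|Y_e\|\le\|Y'_e\|$ this gives
\begin{align*}
\|R'_{jj}-R_{jj}\|\le{}&C\|Y'_e\|\big(\|R_{jk}\|\|R_{lj}\|+\|R_{jl}\|\|R_{kj}\|\big)\\
&+C\|Y'_e\|^2\eta^{-2}\big(\|R_{jk}\|+\|R_{jl}\|\big).
\end{align*}
By symmetry, this event carries at least half of $\E\|R'_{jj}-R_{jj}\|^2$. As $Y'_e$ is independent of $R$, the Efron--Stein inequality yields
\begin{equation}\label{eq:var}
\E\|R_{jj}-\E R_{jj}\|^2\le CW^{-1}(\eta^{-4}+\eta^{-6}).
\end{equation}

Now let $e=\{i,j\}$, let $R^0$ be the resolvent with $Y_e$ removed, and fix unit vectors $v,w$. Put $G=|(Rw)_i|+|(Rw)_j|$, and define $G^0$ likewise from $R^0$. We have $G^0\le C(1+\|Y_e\|/\eta)G$. The event $\|Y_e\|\le C\eta$ has probability at least $1/2$ and is independent of $G^0$. Hence $\E G^0\le C\E G$.

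Insert $R=R^0-R^0Y_eR^0+RY_eR^0Y_eR^0$ in $\E[v_i^*Y_{ij}(Rw)_j]$. The first term contributes zero, and the third at most $C|v_i|s_{ij}^{3/2}\eta^{-2}\E G^0$. The second gives $-\E[v_i^*\cS_{ij}[R^0_{jj}](R^0w)_i]$ and, if $i\ne j$, a further term bounded by $Cs_{ij}|v_i|\E[\|R^0_{ji}\|G^0]$. Replacing $R^0$ by $R$ in these two expressions again costs at most $C|v_i|s_{ij}^{3/2}\eta^{-2}\E G^0$. Therefore
\begin{equation}\label{eq:edge}
\big|\E[v_i^*Y_{ij}(Rw)_j]+\E[v_i^*\cS_{ij}[R_{jj}](Rw)_i]\big|\le C|v_i|\,\E[t_{ij}G],
\end{equation}
where $t_{ij}=s_{ij}(\|R_{ji}\|+W^{-1/2}\eta^{-2})$. By the Cauchy--Schwarz inequality, the row and column sums of $(t_{ij})$ are at most $CW^{-1/2}(\eta^{-1}+\eta^{-2})$.

Sum \eqref{eq:edge} over $i$ and $j$. Since $\cS[R]$ is block diagonal, \eqref{eq:var} also gives $\E|\cS[R-\E R]^*v|\le CW^{-1/2}(\eta^{-2}+\eta^{-3})$. Together these show that
\[
\big\|(A-\ii\eta-\cS[\E R])\,\E R-1\big\|\le\epsilon:=CW^{-1/2}(\eta^{-2}+\eta^{-4}).
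\]
The matrix $N=(A-\ii\eta-\cS[\E R])^{-1}$ has $\Im N>0$, $\|N\|\le\eta^{-1}$ and $\|N-\E R\|\le\epsilon/\eta$. By \eqref{eq:stable} with $B=\cS[\E R-N]$,
\begin{equation}\label{eq:RM}
\|\E R-M\|\le CW^{-1/2}(\eta^{-3}+\eta^{-7}).
\end{equation}
Undoing the division by $\Lambda$ gives the first claim in (a). The second follows from
\begin{equation}\label{eq:int}
\log\det(1+\tilde L\tilde L^*)=\int_1^\infty\Big(\frac{2m|V|}\eta-\Im\Tr R\Big)\,d\eta
\end{equation}
and its free analogue. For (b), take $v,w$ supported on block $i$ in \eqref{eq:edge}, with $\eta=1/\Lambda$. Then replace $R_{ii},R_{jj}$ by $M_{ii},M_{jj}$ using \eqref{eq:var} and \eqref{eq:RM}, at a cost of $Cs_{ij}W^{-1/2}\Lambda^8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
(a) We have $\|Q_i^{1/2}P_i^{1/2}\|\le e^{h_i/2}$. Since $i\sim i$, the matrices $Q_i^{1/2}b_uQ_i^{-1/2}$ and $P_i^{-1/2}b_uP_i^{1/2}$ have norm at most $\Lambda e^{h_i/2}$. Words of length at most $\ell$ span $M_m(\C)$. So both conjugations have norm at most $(\Lambda e^{h_i})^C$ on $M_m(\C)$, and the condition numbers of $P_i$ and $Q_i$ obey a bound of the same form. The two claims now follow from $P_i\le e^{h_i}Q_i^{-1}$ and $\|P_i\|\|Q_j\|\ge\Lambda^{-2}\max_u\|b_u\|^2$.

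(b) For scalings constant on cells, write $\tilde b_{u,\gamma\gamma'}$ for the common value of $\tilde b_{u,ij}$. Consider
\[
\psi(\tau)=\inf_{P,Q}\big(\Phi_V+\tau W\,\Pi\big),\qquad\Pi=\sum_\gamma\sum_{\gamma'\sim\gamma}\sum_u\|\tilde b_{u,\gamma\gamma'}\|_2^2 .
\]
By \eqref{eq:coercive}, $\Lambda$ and all $h_i$ are bounded on each sublevel set. The functional is unchanged when $(P,Q)$ is replaced by $(tP,Q/t)$ on a connected component of the graph. By (a), sublevel sets are compact modulo these changes. So a minimiser exists.

At a minimiser, differentiate along $P_\gamma^{1/2}e^{tT}P_\gamma^{1/2}$ with $T$ Hermitian, and similarly for $Q_{\gamma'}$. This gives
\begin{equation}\label{eq:stat}
\begin{split}
\bar\alpha_\gamma&:=\frac1W\sum_{i\in\gamma\cap V}\alpha_i^{\rm f}=\tau\sum_{\gamma'\sim\gamma}\sum_u\tilde b_{u,\gamma\gamma'}\tilde b_{u,\gamma\gamma'}^*,\\
\bar\beta_{\gamma'}&:=\frac1W\sum_{j\in\gamma'\cap V}\beta_j^{\rm f}=\tau\sum_{\gamma\sim\gamma'}\sum_u\tilde b_{u,\gamma\gamma'}^*\tilde b_{u,\gamma\gamma'}.
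\end{split}
\end{equation}

For any scaling, the Dyson equation at $\eta=1$ gives $-\Im M^{-1}=1+\cS[\Im M]$, and hence $\Im M\le(1+\cS[\Im M])^{-1}$. By Assumption \ref{as:block}, the covariance matrix of $(Z_u(i,j))_u$ is at least $1/(KW)$ for $i\sim j$. It follows that
\[
\alpha_i^{\rm f}\le\Big(1+\frac1K\sum_{\gamma'\sim\gamma}\sum_u\tilde b_{u,\gamma\gamma'}\bar\beta_{\gamma'}\tilde b_{u,\gamma\gamma'}^*\Big)^{-1}\qquad(i\in\gamma\cap V).
\]
So each $\tilde b=\tilde b_{u,\gamma\gamma'}$ with $\gamma\sim\gamma'$ satisfies
\begin{equation}\label{eq:wegner}
\Tr(\bar\alpha_\gamma\tilde b\bar\beta_{\gamma'}\tilde b^*)\le C.
\end{equation}

At the minimiser, $\bar\alpha_\gamma\ge\tau\tilde b\tilde b^*$ and $\bar\beta_{\gamma'}\ge\tau\tilde b^*\tilde b$. Thus $\tau^2\|\tilde b\|^6\le C$. This bounds $\Lambda$, and gives $\sum_i\Tr\alpha^{\rm f}_i=\tau W\Pi\le Cn\tau^{1/3}$. Comparing with $P=Q=1$ in \eqref{eq:coercive} gives the bound on $\sum_ih_i$.

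Using the minimiser for $\tau/2$ as a competitor for $\tau$, we get $\psi(\tau)\le\psi(\tau/2)+Cn\tau^{1/3}$. Also $\psi(0+)=\inf\Phi_{[n]}=2\log\Det\cL$, as one sees by taking $P=Q=\epsilon\downarrow0$. Summing over dyadic scales proves the last claim. In particular $\Det\cL>0$.

(c) Minimise $F_V+\tau W\Pi$ instead. A minimiser exists for the same reason, and \eqref{eq:stat} holds with $\alpha_i,\beta_i$ in place of $\alpha_i^{\rm f},\beta_i^{\rm f}$. Since $\alpha_i\le1$, this gives the preliminary bound $\Lambda\le C\tau^{-1/2}$. By Lemma \ref{lem:res}(a), the same replacement changes the left side of \eqref{eq:wegner} by at most $CW^{-1/2}\Lambda^8\le CW^{-1/2}\tau^{-4}=C$. So \eqref{eq:good} follows as before. Take $\theta_{\gamma\gamma'}=\tau\sum_u\|\tilde b_{u,\gamma\gamma'}\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
First suppose that $f$ depends only on the coordinates at one vertex. There are at most $W^C$ of them. Let $\|f\|$ be the $\ell^2$ norm of the coefficients. We show that
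\begin{equation}\label{eq:small}
\Prob\big(\big|\log|f|-\log\|f\|\big|>t\big)\le W^Ce^{-ct}.
\end{equation}
Let $T\ge1$. Outside an event of probability $W^C/T$ all these coordinates are bounded by $T$, and then $|f|\le W^CT^D\|f\|$. Let $g$ be the scalar component of $f$ in the direction of its largest coefficient. Taylor expansion at $\xi$ shows that some derivative of $g$, possibly of order zero, has modulus at least $W^{-C}T^{-D}\|f\|$ at $\xi$.

Let $g'$ be any derivative of $g$ and $\xi_a$ any coordinate. If $|\partial_ag'|>T^4|g'|$, then $\xi_a$ is within $DT^{-4}$ of one of the at most $D$ roots of $g'$ in that variable. The independent variable containing $\xi_a$ has at most four real coordinates. So this happens, with all coordinates bounded by $T$, with probability at most $CW^KT^3T^{-4}$. There are at most $W^C$ pairs $(g',a)$. Outside all these events, $|f|\ge|g|\ge W^{-C}T^{-5D}\|f\|$. This proves \eqref{eq:small}.

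(b) Assign each edge meeting $\Gamma$ to one of its endpoints in $\Gamma$. Treat these vertices in turn. At each step, condition on the other coordinates and replace the current polynomial by the vector of its coefficients with respect to the assigned coordinates. By \eqref{eq:small}, each step changes the expected logarithm of the norm by at most $C\log W$. There are at most $W^{C|\Gamma|}$ monomials in the coordinates removed. So $|f|_\Gamma$ is at most $W^{C|\Gamma|}$ times the norm of the final vector. The same argument with $\Gamma=[n]$ shows that $\log|f|$ is integrable.

(a) Assign each edge to its smaller endpoint, and reveal the resulting $n$ independent groups in order. By \eqref{eq:small} and the conditional Jensen inequality, each martingale difference $\Delta_i$ of $\log|f|$ satisfies $\E[e^{c|\Delta_i|/\log W}\mid\text{past}]\le C$. Hence $\E[e^{s\Delta_i}\mid\text{past}]\le e^{Cs^2\log^2W}$ for $|s|\le c/\log W$, after decreasing $c$. Multiply these bounds.
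\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $\cB$ be the span of the $b_u$. For $i\ne j$, the map from the coordinates of the edge $\{i,j\}$ to $(Z_u(i,j),Z_u(j,i))_u$ extends to a complex linear bijection. The same is true of a loop and $(Z_u(i,i))_u$. This is where transposes of real matrices must be excluded. Consequently there is a fixed ball $\cB_0$ about $0$ in $\cB$ with the following property. In Lemma \ref{lem:poly}(b), the blocks $(L-1)_{ij}$ on edges meeting $\Gamma$ can be given arbitrary values in $\cB_0$, independently for $(i,j)$ and $(j,i)$.

For $x,y\in\R^V$, let $D(x,y)$ be the value of $D_V$ at the scaling $(e^{x_i}P_i,e^{y_i}Q_i)$. Put $F(x,y)=\E\log D(x,y)$.

\smallskip\noindent{\bf Step 1: two lower bounds for $F$.} By \eqref{eq:CB} the function $F$ is convex. Its tangent plane at the origin gives
\begin{equation}\label{eq:I}
F(x,y)\ge F_V+\sum_i(x_i\Tr\alpha_i+y_i\Tr\beta_i).
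\end{equation}
Next let $\pi_{ij}\ge0$ be supported on pairs $i\sim j$ in $V$, with $\sum_j(\pi_{ij}+\pi_{ji})\le1/2$ for all $i$. We claim that
\begin{equation}\label{eq:II}
F(x,y)\ge\sum_{i,j}\pi_{ij}(x_i+y_j)-Cn\log W.
\end{equation}
Put $x'_i=x_i-\log\|P_i^{-1}\|$ and $y'_i=y_i-\log\|Q_i^{-1}\|$. By monotonicity, $D(x,y)$ is at least the value of $D_V$ at the scalar scaling $(e^{x'_i},e^{y'_i})$. By \eqref{eq:CB}, that value is the squared norm of a polynomial to which Lemma \ref{lem:poly} applies.

Let $\mathcal M$ be a set of pairs $(i,j)$ with $i\sim j$, no two sharing a vertex. Fix $0\ne b\in\cB_0$. Substitute $L_{ji}=b$ for $(i,j)\in\mathcal M$ with $i\ne j$, and set all other blocks of $L-1$ to zero. Deleting a suitable row at $i$ and column at $j$, for each $(i,j)\in\mathcal M$, leaves a minor of modulus at least $c^n$. Lemma \ref{lem:poly}(b), applied to the whole vertex set, gives
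\[
F(x,y)\ge\sum_{(i,j)\in\mathcal M}(x'_i+y'_j)-Cn\log W.
\]
Choose $\mathcal M$ greedily among the pairs of positive weight $x'_i+y'_j$, in decreasing order of weight. Every such pair meets a chosen pair of at least the same weight. The pairs meeting a given chosen pair have total $\pi$-mass at most one. So the sum over $\mathcal M$ is at least $\sum\pi_{ij}(x'_i+y'_j)$. Lemma \ref{lem:scale}(a) and the bound on $\sum_ih_i$ now give \eqref{eq:II}.

\smallskip\noindent{\bf Step 2: combining the bounds.} Let $k_\omega\le k$ be the common value in \eqref{eq:balance}, and let $\lambda=18\delta$. Define $\pi$ by
\[
\lambda\pi_{ij}=(1-\lambda)f_{ij}+\mathbf 1_{i=j}\frac{k-(1-\lambda)k_\omega}{|\omega|}\qquad(i\in\omega).
\]
Then $\pi\ge0$ and $\sum_j(\pi_{ij}+\pi_{ji})\le9\delta/\lambda=1/2$. From now on $x$ and $y$ are constant on clusters. Add $1-\lambda$ times \eqref{eq:I} to $\lambda$ times \eqref{eq:II}. Since $F_V\le Cn\log W$ by \eqref{eq:coercive}, we obtain
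\begin{equation}\label{eq:III}
F(x,y)-k\sum_\omega(x_\omega+y_\omega)\ge F_V-C\delta n\log W.
\end{equation}

\smallskip\noindent{\bf Step 3: a large minor.} By \eqref{eq:CB}, $D(x,y)$ is a polynomial in the variables $e^{x_\omega},e^{y_\omega}$. It has at most $\mathcal N=\prod_\omega(m|\omega|+1)^2$ coefficients $D_a$. There are at most $|\Gamma|$ clusters, each of size at most $W^K$. Hence $\log\mathcal N\le C\delta n\log W$.

Each $D_a$ is a weighted sum of squared minors. Let $\mathcal E$ be the maximum of $|\log D_a-\E\log D_a|$ over those $D_a$ which do not vanish identically. By Lemma \ref{lem:poly}(a) with $s$ a small multiple of $\sqrt\delta/\log W$,
\[
\E\mathcal E\le\frac2s\big(\log(2\mathcal N)+Cns^2\log^2W\big)\le Cn\sqrt\delta\log^2W.
\]
Replacing each $D_a$ by $\exp\E\log D_a$ changes $\log D(x,y)$ by at most $\mathcal E$. Therefore
\[
\log D(x,y)\ge F(x,y)-\mathcal E-\E\mathcal E\qquad\text{for all $x,y$ simultaneously.}
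\]

Up to a constant factor, $D(x,y)\prod_\omega e^{-m|\omega|y_\omega}$ has the form in Fact \ref{ft:cap}, in the variables $e^{x_\omega}$ and $e^{-y_\omega}$. Let $D_*$ be the coefficient of $\prod_\omega e^{k(x_\omega+y_\omega)}$ in $D$. Fact \ref{ft:cap} and \eqref{eq:III} yield
\begin{equation}\label{eq:Dstar}
\E\log D_*\ge F_V-Cn\sqrt\delta\log^2W.
\end{equation}
The minors occurring in $D_*$ have exactly $k$ rows and $k$ columns deleted in each cluster. There are at most $W^{C\delta n}$ of them. Their weights are at most $\prod_\omega(\|P_\omega\|\|Q_\omega\|)^k\le W^{C\delta n}$, by Lemma \ref{lem:scale}(a) and $k\le4\delta|\omega|$. In view of \eqref{eq:Dstar} and Lemma \ref{lem:poly}(b), it now suffices to bound each of these minors by $C^{|\Gamma|}|\det L|_\Gamma$.

\smallskip\noindent{\bf Step 4: recovering the minor.} Fix such a minor. Assign to each path $g$ of the reservoir one deleted row and one deleted column of its cluster, using each of them once. Suppose they lie at the vertices $i_g$ and $j_g$. For matrices $B_g\in M_m(\C)$, let $\Theta(B)$ be the coefficient of $\prod_gt_g$ in
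\begin{equation}\label{eq:theta}
\det\Big(L_V+\sum_gt_gB_g\otimes E_{i_gj_g}\Big).
\end{equation}
The function $\Theta$ is linear in each $B_g$. Our minor has modulus $|\Theta(B)|$ for suitable rank one matrices $B_g$ of norm one.

Consider the invertible block tridiagonal matrices $T=(T_{ab})_{0\le a,b\le\ell}$ for which all blocks of $T-1$ lie in $\cB_0$. We claim that the matrices
\begin{equation}\label{eq:span}
-b\,(T^{-1})_{00}\,b',\qquad b,b'\in\cB_0,
\end{equation}
span $M_m(\C)$. The span of the $(T^{-1})_{00}$ contains all their Taylor coefficients at $T=1$. In the Neumann series, only one walk from $0$ to $0$ uses each of the steps $0\to1,\dots,a-1\to a$ and their reverses exactly once and no other step. This remains true if the loop at $a$ is added to the list. The corresponding multilinear coefficients give, up to sign, all words of lengths $2a$ and $2a+1$ in $\cB$. Hence the $(T^{-1})_{00}$ span $M_m(\C)$. By irreducibility, the ranges of the $b_u$ span $\C^m$ and their kernels have zero intersection. The claim follows.

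Fix a basis of $M_m(\C)$ of the form \eqref{eq:span}. Suppose each $B_g$ is a basis element, with data $b_g,T_g,b'_g$. Substitute $T_g$ for the restriction of $L$ to the path $g$, and put
\[
L_{i_gg_0}=t_gb_g,\qquad L_{g_0j_g}=b'_g,\qquad|t_g|=1.
\]
Set all other blocks of $L-1$ meeting $\Gamma$ to zero. By the Schur complement formula, $\det L$ becomes $\prod_g\det T_g$ times \eqref{eq:theta}. Cauchy's estimate gives $|\Theta(B)|\le C^{|\Gamma|}|\det L|_\Gamma$. By multilinearity this holds, with a larger $C$, whenever all $\|B_g\|\le1$.
\end{proof}

\section{Proof of Theorem \ref{thm:dense}}\label{sec:dense}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
Let $L(x)\in M_m(\cA)$ be the pencil evaluated at $x$. A scaling constant on the only cell is a single pair $P,Q\in M_m(\C)$. If $(P_n,Q_n)$ tends to a positive definite pair $(P,Q)$, then $*$-convergence and the method of moments give
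\[
\frac1nF_{[n]}(P_n,Q_n)\longrightarrow\log\det Q+\log\Det\big(P+L(x)Q^{-1}L(x)^*\big).
\]
The right side is at least $2\log\Det L(x)$, and it tends to this value as $P=Q=\epsilon\downarrow0$. By \eqref{eq:trivial}, $\limsup\frac1n\E\log|\det L|\le\log\Det L(x)$.

Conversely, fix $\tau$ and let $(P_n,Q_n)$ be given by Lemma \ref{lem:scale}(b), normalised so that $\|P_n\|=1$. Since $X$ converges in $*$-distribution, $\sigma$ is bounded. By \eqref{eq:good} and Lemma \ref{lem:scale}(a), the pairs $(P_n,Q_n)$ stay in a compact set of positive definite pairs. By \eqref{eq:mean} and Lemma \ref{lem:res}(a),
\[
\frac2n\E\log|\det L|\ge\frac1nF_{[n]}(P_n,Q_n)-C\tau^{1/3}-o(1).
\]
Pass to convergent subsequences and then let $\tau\downarrow0$. This shows that $\frac1n\E\log|\det L|\to\log\Det L(x)$.

Fact \ref{ft:lin} and Lemma \ref{lem:poly}(a) give $U_{\fp(X)}(z)\to U_{\fp(x)}(z)$ almost surely, for each $z\ne\fp(0)$. As in the proof of Theorem \ref{thm:block}, the measures converge vaguely. The limit is a probability measure, so the convergence is weak.
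\end{proof}

\section{Proofs of Theorem \ref{thm:graph} and Theorem \ref{thm:product}}\label{sec:graph}

We keep the notation of Section \ref{sec:block}, and constants may now depend on the $\rho_r$. On a general graph we need a reservoir whose removal affects all rows equally. It is provided by the next lemma, which is proved last.

\begin{lemma}\label{lem:reservoir}
Under Assumptions \ref{as:basic} and \ref{as:graph}{\bf(i)}, for large $W$ there is a reservoir of order one whose clusters have at most $2/\delta$ vertices, with the following property. For $t=1-(2^{\ell+1}-1)\delta$ and all $i,r$,
\[
\sum_{j\in V}v^r_{ij}=t+O(W^{-1/4}),\qquad\sum_{j\in V}\rho^r_{ij}=t\sum_{j=1}^n\rho^r_{ij}+O(W^{-1/4}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
For $\frac12\le t\le1$, let $\cL^t\in M_m(\cA)$ be the pencil evaluated at $\sqrt t\,e$. This is a free model with $n=W=1$. It satisfies the covariance bounds in Assumption \ref{as:block}, because $|\rho_r|<1$ for the complex type. Write $\Phi^t$ and $M^t$ for the associated quantities.

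Take the scaling of Lemma \ref{lem:scale}(b) for $\cL^t$, with $t<1$ and $\tau=(1-t)^{3/2}$. By Fact \ref{ft:rank},
\begin{equation}\label{eq:holder}
2\log\Det\cL^1\le\Phi^1\le\Phi^t+C(1-t)\Lambda\le2\log\Det\cL^t+C\sqrt{1-t}.
\end{equation}

Now let $(V,t)$ be either $([n],1)$ or the pair from Lemma \ref{lem:reservoir}. Take the scaling of Lemma \ref{lem:scale}(b) for $\cL^t$ with $\tau=W^{-1/8}$, and use it at every vertex. Then $\Lambda\le CW^{1/24}$ and $h_i\le C\log W$.

There are matrices $B_r\in M_{2m}(\C)$ of norm $O(\Lambda)$ with $Y_{ij}=\sum_r(X_r(i,j)B_r+\overline{X_r(j,i)}B_r^*)$. Since the variances are symmetric,
\begin{equation}\label{eq:Sij}
\cS_{ij}[T]=\sum_r\Big(v^r_{ij}(B_rTB_r^*+B_r^*TB_r)+\rho^r_{ij}B_rTB_r+\overline{\rho^r_{ij}}B_r^*TB_r^*\Big)=\cS_{ji}[T].
\end{equation}
By the row sum conditions, the block diagonal matrix with all blocks equal to $M^t(\ii\eta)$ solves the Dyson equation on $V$ up to an error of norm $CW^{-1/4}\Lambda^2/\eta$. So \eqref{eq:stable} gives
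\begin{equation}\label{eq:const}
\|M-\diag(M^t)\|\le CW^{-1/6}\eta^{-3}.
\end{equation}
Together with Lemma \ref{lem:res}(a), \eqref{eq:int} and Lemma \ref{lem:scale}(b), this shows that
\begin{equation}\label{eq:hom}
\big|F_V-|V|\Phi^t\big|\le CnW^{-1/6},\qquad\Tr\alpha_i\le CW^{-1/24}\quad(i\in V).
\end{equation}
For $(V,t)=([n],1)$ we conclude that
\[
2\E\log|\det L|\le F_{[n]}\le2n\log\Det\cL^1+CnW^{-1/24}.
\]

For the lower bound take $(V,t)$ from Lemma \ref{lem:reservoir}. Put $G=\tilde L^*(1+\tilde L\tilde L^*)^{-1}$ and
\[
J_{ij}=\Re\,\E\Tr(\tilde L_{ij}G_{ji}-\tilde L_{ji}G_{ij})=-J_{ji}.
\]
Since $\alpha_i=1-\E(\tilde LG)_{ii}$ and $\beta_i=1-\E(G\tilde L)_{ii}$, we have the exact identity
\[
\Tr\beta_i-\Tr\alpha_i=\sum_jJ_{ij}.
\]
For $i\ne j$, the matrix $\tilde L_{ij}G_{ji}$ is the upper left $m\times m$ block of $Y_{ij}R_{ji}$ at $\eta=1$. By Lemma \ref{lem:res}(b) and \eqref{eq:const}, we may replace $\E[Y_{ij}R_{ji}]$ by $-\cS_{ij}[M^t]M^t$, with errors whose row and column sums are $O(W^{-1/12})$. By \eqref{eq:Sij} these main terms cancel in $J_{ij}$. Hence $\sum_j|J_{ij}|\le CW^{-1/12}$.

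Set $f_{ij}=\max(J_{ij},0)$. The equality in \eqref{eq:balance} then holds vertex by vertex. By \eqref{eq:hom}, the common value is at most $CW^{-1/24}/\delta\le1$. Also $\sum_j(f_{ij}+f_{ji})\le\delta$. Lemma \ref{lem:key}, \eqref{eq:hom} and \eqref{eq:holder} now give
\begin{align*}
2\E\log|\det L|&\ge2|V|\log\Det\cL^t-Cn\sqrt\delta\log^2W\\
&\ge2n\log\Det\cL^1-Cn\sqrt\delta\log^2W.
\end{align*}
Here we used that $\log\Det\cL^1$ is finite. This is the analogue of \eqref{eq:mean}, and the proof ends as for Theorem \ref{thm:block}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:product}]
Let $z\ne0$ and choose $w$ with $(-w)^d=1/z$. The family $b_r=wE_{r,r+1}\in M_d(\C)$, with indices modulo $d$, is irreducible. Give the adjoints coefficient zero. Then $\det L=\det(1-z^{-1}X_1\cdots X_d)$, and the same identity holds for $\Det$.

We repeat the previous proof with $e$ replaced by a tuple $(c_1,\dots,c_d)$ of free circular elements, and with diagonal $P,Q$ only. Conjugation by a diagonal unitary matrix multiplies the $c_r$ in the pencil by phases, which preserves their joint distribution. Hence the four $d\times d$ blocks of $M^t$ are diagonal. In particular both sides of \eqref{eq:stat} are diagonal, so Lemma \ref{lem:scale}(b) remains valid when we minimise over diagonal scalings.

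Since $d\ge2$, we have $b_rTb_r=0$ for every diagonal $T$. Therefore $B_rM^tB_r=B_r^*M^tB_r^*=0$, and the covariances $\rho^r_{ij}$ drop out of $\cS_{ij}[M^t]$ in \eqref{eq:Sij}. The row sums of the covariances were used only to obtain \eqref{eq:const}, which now holds without them. It follows that the ESD of $X_1\cdots X_d$ converges almost surely to the Brown measure of $c_1\cdots c_d$. By \cite[Theorem 5]{AB}, this is the stated measure.
\end{proof}

\end{document}
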